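# A Trace Law for Mixtures of Mean-Field Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

When a likelihood informs an $m$-dimensional subspace spread over $s>m$ coordinates, mean-field inference raises the sum of the informed variance ratios from $m$ to $s$ and collapses $s-m$ uninformed directions. We determine how much of each error survives in the reverse-KL optimal mixture of $k$ diagonal Gaussians, with all weights, means and variances free. As the information $n$ grows, the sum of ratios tends to $m+(s-m)\theta$ and each collapsed variance tends to $1-\theta$, where $\theta$ is the slope of the limiting evidence lower bound against $\log k$. The slope passes from one to zero on the scale $k\asymp n^{(s-m)/2}$. Below this scale, mixing gains the largest possible amount, $\log k$, and repairs neither error. The components instead form a small cluster of hard spheres, and for growing $k$ the first correction to the trace involves the optimal sphere-packing density in dimension $s-m$. On the critical scale the limiting law in the uninformed directions is compactly supported, although the exact law is Gaussian. We also prove a finite-sample bound that holds in every dimension.

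## 1 Introduction

Bayesian low-rank adapters are often fitted with diagonal Gaussian posteriors. Anonymous (2026) studied this practice through a model whose likelihood depends only on an informed subspace, and proved a trace law: the informed variance ratios sum to the number $s$ of coordinates that the subspace touches, instead of its dimension $m$. Variance also vanishes in $s-m$ directions that the data never see. That paper shows that no common rescaling corrects both errors. Its two remedies, a rotation and a structured covariance, both require the informed subspace.

Mixing several diagonal Gaussians requires no such knowledge, and seems well suited to the problem. The posterior is a ridge, and components placed along it could cover it. We therefore ask: *what does the trace law become when one mean-field posterior is replaced by the best mixture of $k$ of them?*

One might expect a few components to spread along the ridge and cure at least the collapse. They do not. A mixture collects almost all of its entropy gain as soon as its components stop overlapping, and the prior then holds them as close together as possible. Repair begins only when there are so many components that their cluster reaches the width of the prior.

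Our contributions are the following.

1. In Section 3, we prove a trace law for mixtures of every size (Theorem 3.1). One number, the slope of the evidence lower bound (ELBO) against $\log k$, gives the surviving fraction of both errors.
2. In Section 3.1, we find the exact first correction below the critical size (Theorem 3.4). It is the value of a hard-sphere problem, and for many components it is determined by the sphere-packing density (Corollary 3.5).
3. In Section 4, we give a non-asymptotic bound under which a nearly maximal ELBO gain leaves both errors in place (Proposition 4.1).

Appendix A contains the proofs.

### 1.1 Related literature

For one component, Odgers et al. (2026) prove a conserved trace identity for Gaussian targets, and Anonymous (2026) proves the nonlinear law that we extend. Kurle et al. (2022) recover the exact posterior of a linear model by mixing continuously over its translation invariances.

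Finite mean-field mixtures go back to Bishop et al. (1997) and Jaakkola & Jordan (1998), together with the observation that $k$ components gain at most $\log k$. This bound already forces exponentially many components in the mean-field gap if the divergence is to vanish; see Li et al. (2026, Proposition 2). It does not constrain the covariance, which few components can match. Lu et al. (2017) treat targets that concentrate on finitely many modes. Huix et al. (2024) prove an $O(\log k/k)$ reverse-KL bound for fixed-variance components. For one-dimensional location mixtures, Wu & Verdú (2010) and Ma et al. (2024) study the number of components needed for a given accuracy, which the latter determine up to constants. In the informed-subspace model we obtain the exact limit of the divergence, together with the distortion and the null marginal of the optimizer.

Several ideas in the proofs are borrowed. The reduction of low-noise signal design to minimum-energy packing is classical (Foschini et al., 1974), and the packing problem itself is studied by Graham & Sloane (1990). Bounding mixture entropy by pairwise overlaps follows Kolchinsky & Tracey (2017). Subdivision into cubes comes from quantization theory (Zador, 1982), and charging a price per component is the grand-canonical method of statistical mechanics (Ruelle, 1969).

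### 1.2 Notations

The Euclidean norm is $\|\cdot\|$, and $\|x\|_G^2=x^\top Gx$. We write $\alpha\sim\beta$ when the ratio tends to one, and $\alpha\asymp\beta$ when it stays between positive constants. The optimal density of a packing of equal balls in $\mathbb R^d$ is $\Delta_d$. It equals the supremum over periodic packings (Cohn & Elkies, 2003, Appendix A). Constants $C$ may change from line to line and never depend on $n$ or $k$.

## 2 Model, mixtures, and observables

We use the model and hypotheses of Anonymous (2026):
$$\pi_n(z)\propto\exp\{-\|z\|^2/2-n\ell(U^\top z)\},\qquad U\in\mathbb R^{p\times m},\quad U^\top U=I_m .$$

**Assumption 2.1.** *The matrix $U$ and the profile $\ell$ do not depend on $n$. The profile is convex and $C^4$, and its derivatives of orders two to four are bounded. It has a unique minimizer $t_0$, with $J=\nabla^2\ell(t_0)\succ0$. For some $c_0>0$ and all $t$,*
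$$\ell(t)-\ell(t_0)\ge c_0\min\{\|t-t_0\|^2,\|t-t_0\|\}.$$

Let $u_j=U^\top e_j$ and $h_j=u_j^\top Ju_j$. The active set is $A=\{j:u_j\ne0\}$, and $s=|A|$. We assume throughout that
$$d=s-m\ge1 .$$
Let the columns of $V\in\mathbb R^{p\times d}$ be an orthonormal basis of the vectors in $U^\perp$ supported on $A$. We call $t=U^\top z$ the informed variable and $x=V^\top z$ the null variable. Under $\pi_n$ they are independent, $x$ is standard Gaussian, and $n\operatorname{Cov}(t)\to J^{-1}$.

Let $\mathcal M_k$ consist of all mixtures $\sum_{i=1}^kw_iN(\mu_i,\Sigma_i)$ with diagonal $\Sigma_i\succ0$. Put
$$\delta_n(k)=\min_{q\in\mathcal M_k}\mathrm{KL}(q\|\pi_n).$$
The optimal ELBO is the log evidence minus $\delta_n(k)$. The minimum is attained (Lemma A.1), and our results hold for every choice of minimizer $q_{n,k}$. The two observables are
$$R_{n,k}=nJ^{1/2}\operatorname{Cov}_{q_{n,k}}(t)J^{1/2},\qquad N_{n,k}=\operatorname{Cov}_{q_{n,k}}(x).$$
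For a faithful approximation, both would tend to identity matrices. For $k=1$, Anonymous (2026, Theorem 3.2 and Corollary 3.3) proves that $N_{n,1}\to0$ and
$$R_{n,1}\to R=J^{1/2}KJ^{1/2},\qquad K=\sum_{j\in A}\frac{u_ju_j^\top}{h_j},\qquad \operatorname{tr}R=s. \tag{1}$$

We measure mixture size in units of
$$k_n^*=n^{d/2}\Big(\frac{\prod_{j\in A}h_j}{\det J}\Big)^{1/2}.$$
This is asymptotic to $e^{\delta_n(1)}$, the exponential of the mean-field gap.

## 3 Distortion of the optimal mixture

A single component has width of order $n^{-1/2}$ in each of the $d$ null directions, whereas the posterior has width one. Filling the ridge therefore takes on the order of $n^{d/2}$ components. The next theorem describes the whole transition.

**Theorem 3.1 (Trace law for mixtures).** *Under Assumption 2.1, there is a $C^1$, strictly increasing, strictly concave function $F:(0,\infty)\to(0,1)$, depending only on $U$ and $J$, with $F(0+)=0$, $F'(0+)=1$ and $F(\infty)=1$, for which the following holds. The slope*
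$$\theta(c)=\frac{\mathrm d\log F(c)}{\mathrm d\log c}$$
*lies in $(0,1)$ and extends continuously to $\theta(0)=1$ and $\theta(\infty)=0$. If $k=k_n$ and $k/k_n^*\to c\in[0,\infty]$, then*
$$\operatorname{tr}R_{n,k}\to m+(s-m)\,\theta(c),\qquad N_{n,k}\to\{1-\theta(c)\}I_d. \tag{2}$$
*In addition:*

*(i) If $c=0$, then $\delta_n(k)=\delta_n(1)-\log k+o(1)$ and $R_{n,k}\to R$.*

*(ii) If $0<c<\infty$, then $\delta_n(k)\to-\log F(c)$. The law of $x$ under $q_{n,k}$ converges weakly to a rotation-invariant law whose support is the ball of radius $\{2\log(1/F'(c))\}^{1/2}$.*

*(iii) If $c=\infty$, then $\delta_n(k)\to0$ and $R_{n,k}\to I_m$.*

The proof is in Appendices A.4–A.6. It first studies a translation-invariant problem on an infinite ridge, and then treats the prior as a slowly varying weight. Equations (19) and (20) give $F$ and the limiting density in terms of that problem. The support is compact because a component placed far from the origin gains less than it would gain elsewhere.

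**Corollary 3.2 (Support factor of a mixture).** *Let $m=1$ and $k/k_n^*\to c\in[0,\infty]$. If $f$ has bounded first and second derivatives and $f'(t_0)\neq0$, then*
$$\frac{\operatorname{Var}_{q_{n,k}}f(t)}{\operatorname{Var}_{\pi_n}f(t)}\to1+(s-1)\theta(c).$$

This covers class probabilities in the scalar logistic model. Their variance stays inflated by the full factor $s$ for all $k=o(n^{(s-1)/2})$.

*Remark 3.3 (The objective causes the error).* Any mean $\mu$ and covariance $\Sigma\succ0$ can be matched with $2p$ components. Give them equal weights, a small covariance $\epsilon I$, and means $\mu\pm\sqrt p(\Sigma-\epsilon I)^{1/2}e_j$. Thus $\mathcal M_{2p}$ contains distributions with neither error, but reverse KL does not select them.

### 3.1 Small mixtures and sphere packing

Set $G=V^\top\operatorname{diag}(h)V\succ0$ and
$$P_k=\min\Big\{\frac1k\sum_{i=1}^k\|x_i\|^2:\ x_i\in\mathbb R^d,\ \|x_i-x_j\|_G\ge1\text{ for }i\ne j\Big\}. \tag{3}$$
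The quadratic cost comes from the prior. The constraint keeps the components apart in their own metric.

**Theorem 3.4 (Hard-sphere limit).** *Under Assumption 2.1, let $2\le k=k_n=o(n^{d/2})$ and put*
$$\varepsilon_n=\frac{8P_k}{n}\log\frac{n}{k^{2/d}} .$$
*Then $\varepsilon_n\to0$, $R_{n,k}=R+O(\sqrt{\varepsilon_n})$, and*
$$\delta_n(k)-\delta_n(1)+\log k\sim\frac{\varepsilon_n}2,\qquad \operatorname{tr}N_{n,k}\sim\varepsilon_n,\qquad s-\operatorname{tr}R_{n,k}\sim\varepsilon_n. \tag{4}$$
*If $k$ is fixed, the weights tend to $1/k$. The configurations $\big(\sqrt{n/(8\log n)}\,V^\top\mu_i\big)_{i\le k}$ are then bounded, and all their limit points solve (3).*

The proof is in Appendix A.3. A fixed mixture thus changes the null variance only from order $1/n$ to order $(\log n)/n$. Because the theorem covers every $k=o(k_n^*)$, it also determines how the transition in Theorem 3.1 begins.

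**Corollary 3.5 (Onset of repair).** *As $c\downarrow0$,*
$$1-\theta(c)\sim\frac{4}{d(d+2)}\Big(\frac{c}{\Delta_d\sqrt{\det R}}\Big)^{2/d}\log\frac1c .$$

Apart from $d$, the model enters only through the determinant of the one-component distortion matrix (1).

*Example 3.6 (Four active coordinates).* The scalar logistic example of Anonymous (2026) has $s=4$, so $d=3$ and $\det R=4$. Hales (2005) proved that $\Delta_3=\pi/\sqrt{18}$. The limiting predictive variance ratio is therefore
$$4-\Big(\frac45+o(1)\Big)\Big(\frac{9c^2}{2\pi^2}\Big)^{1/3}\log\frac1c,\qquad c\downarrow0 .$$
For $s=9$ and $s=25$, the constants follow from $\Delta_8=\pi^4/384$ (Viazovska, 2017) and $\Delta_{24}=\pi^{12}/12!$ (Cohn et al., 2017).

## 4 What an ELBO gain can detect

An ELBO that rises at the maximal rate $\log k$ may look like evidence that the mixture is correcting the uncertainty. In this model, equation (2) says that slope one means nothing has been corrected. More generally, increasing the size from $ck_n^*$ to $c'k_n^*$ gains $\int_c^{c'}\theta(r)\,\mathrm d\log r$ in the limit. The gain per unit of $\log k$ is thus the average surviving fraction of both errors, and it can be computed without a reference posterior.

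The absence of repair for small mixtures does not depend on a fixed-dimension limit.

**Proposition 4.1 (Finite-sample bound).** *Fix any model satisfying Assumption 2.1 and any $n,k\ge1$. Let $\tau\le1$ be the largest active coordinate variance of $q_{n,1}$, and put*
$$\epsilon=\tau\{1+4k^{2/d}\log(k/\tau)\}.$$
*Then*
$$\delta_n(1)-\delta_n(k)\ge\log k-\epsilon,\qquad R_{n,k}\succeq(1-\sqrt{2\epsilon})_+^2\,R_{n,1},\qquad N_{n,k}\preceq(2\tau+4\epsilon)I_d .$$

The proof is in Appendix A.7. For $k\le2^d$, the factor $k^{2/d}$ is at most four. Both errors then persist whenever $\tau\log(ek/\tau)$ is small, whatever the dimension.

## 5 Concluding remarks

The identity $\operatorname{tr}R=s$ is the endpoint $\theta=1$ of a law that holds for mixtures of all sizes. Informed inflation and null collapse disappear in the same proportion, and the ELBO slope measures what remains of them.

These are theoretical results about global optima in the informed-subspace model. We have not tested them on transformer posteriors. The function $F$ is characterized variationally, and we have neither a closed form for it nor a proof that $\theta$ is monotone. When $m>1$ and $0<c<\infty$, we identify the trace of the informed distortion but not its individual eigenvalues. Corollary 3.5 concerns the packing density and does not assert that the component means form a lattice.

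## A Proofs of the theoretical results

Under $\pi_n$, the inactive coordinates are standard Gaussian and independent of the active ones. The active marginal of a member of $\mathcal M_k$ is again a mixture of $k$ diagonal Gaussians. By the chain rule for KL, an optimal mixture is therefore the product of an optimal active mixture and the inactive prior. We assume from now on that $p=s$, so that $[U,V]$ is orthogonal.

### A.1 Rescaling and a single component

Write
$$y=\sqrt n(z-Ut_0)=Ua+Vb,\qquad a=\sqrt n(t-t_0),\qquad b=\sqrt n\,x .$$
Let $\varphi_n$ be the posterior density of $a$, and let $\varphi_\infty$ be the $N(0,J^{-1})$ density. Then $\varphi_n\propto e^{-\Phi_n}$, where
$$\Phi_n(a)=n\{\ell(t_0+a/\sqrt n)-\ell(t_0)\}+\tfrac12\|t_0+a/\sqrt n\|^2-\tfrac12\|t_0\|^2 .$$
The growth condition gives $\Phi_n(a)\ge c_0\|a\|-C$. By Taylor's theorem, $\Phi_n(a)-\frac12a^\top Ja$ and its first two derivatives are bounded by $Cn^{-1/2}(1+\|a\|^3)$. The normalizing constants therefore differ by $O(n^{-1/2})$, and
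$$\varphi_n(a)\le Ce^{-c_0\|a\|},\qquad \Big\|\nabla^j\log\frac{\varphi_n}{\varphi_\infty}(a)\Big\|\le\frac{C(1+\|a\|^3)}{\sqrt n}\quad(j=0,1,2). \tag{5}$$

Put $\rho(x)=e^{-\|x\|^2/2}$ and $\kappa=(2\pi n)^{d/2}/k_n^*$, which does not depend on $n$. Define
$$g_n(y)=\rho(b/\sqrt n)\varphi_n(a)/\kappa,\qquad g_\infty(y)=\varphi_\infty(a)/\kappa .$$
Thus $g_n$ is $k_n^*$ times the posterior density of $y$.

We say that $q=N(U\bar a+V\bar b,\operatorname{diag}(\sigma_j^2))$ has *shape* $\xi=(\bar a,\sigma)$ and *site* $\bar b$. Direct calculation gives
$$\int q\log\frac q{g_\infty}=D(\xi):=\frac12\bar a^\top J\bar a+\frac12\sum_j\{h_j\sigma_j^2-1-\log(h_j\sigma_j^2)\},$$
$$\int q\log\frac q{g_n}=D_n(\xi)+\frac{\|\bar b\|^2}{2n},$$
where $D_n$ does not depend on the site. The function $D_n$ is convex. Indeed, it is $-\sum_j\log\sigma_j$, plus a constant, plus the expectation of the convex function $-\log g_n$ at $U\bar a+\operatorname{diag}(\sigma)Z$, with $Z$ standard Gaussian.

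The function $D$ has minimum zero at $\xi_*=(0,(h_j^{-1/2})_j)$, with positive definite Hessian. By (5), $D_n-D$ and its first two derivatives are $O(n^{-1/2})$ near $\xi_*$. Hence the minimizer of $D_n$ satisfies $\xi_n=\xi_*+O(n^{-1/2})$, and $\delta_n(1)=\log k_n^*+o(1)$. Local strong convexity and global convexity give a constant $c_1>0$ such that, for large $n$,
$$D_n(\xi)-D_n(\xi_n)\ge c_1\min\{\|\xi-\xi_n\|^2,\|\xi-\xi_n\|\}. \tag{6}$$

### A.2 Existence and stationarity of optimal mixtures

Let $q=\sum_{i=1}^kw_iq_i$ have shapes $\xi^{(i)}$ and sites $b_i$, with zero weights allowed. Put $r_i=D_n(\xi^{(i)})-D_n(\xi_n)$ and
$$\operatorname{ov}(q)=\sum_i\int w_iq_i\log\frac q{w_iq_i}.$$
Expanding the logarithm in the divergence gives
$$\mathcal E(q):=\mathrm{KL}(q\|\pi_n)-\delta_n(1)+\log k=\sum_iw_i\log(kw_i)+\sum_iw_ir_i+\frac1{2n}\sum_iw_i\|b_i\|^2+\operatorname{ov}(q). \tag{7}$$
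All four terms are nonnegative. Suppose the weights are equal and the components have means $\mu_i$ and a common covariance $\Sigma$. Then $\log(1+\sum_jv_j)\le\sum_j\sqrt{v_j}$ for $v_j\ge0$ yields
$$\operatorname{ov}(q)\le\frac1k\sum_{i\ne j}\int\sqrt{q_iq_j}=\frac1k\sum_{i\ne j}\exp\{-\|\mu_i-\mu_j\|_{\Sigma^{-1}}^2/8\}. \tag{8}$$

**Lemma A.1.** *An optimal mixture exists. Every optimal mixture $q$ has $\mathbb E_qx=0$ and the following properties.*

*(a) For a set $S$ of components with total weight $w_S>0$ and normalized mixture $q_S$,*
$$\log w_S+\mathrm{KL}(q_S\|\pi_n)\le\delta_n(k).$$

*(b) Along any sequence on which $\delta_n(k)$ is bounded, every moment of $(a,x)$ under $q$ is bounded.*

*(c) Along any sequence on which $\mathbb E_q\|a\|^4$ is bounded,*
$$\operatorname{tr}R_{n,k}+\operatorname{tr}N_{n,k}=s-\frac1{2\sqrt n}\mathbb E_q\nabla^3\ell(t_0)[a-\mathbb E_qa,a,a]+O(n^{-1}). \tag{9}$$

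*Proof.* Take a minimizing sequence whose weights converge. By (7), the components with positive limiting weight have bounded divergence from $\pi_n$, so their parameters stay in a compact set. A subsequence converges in total variation to a member of $\mathcal M_k$, which is optimal by lower semicontinuity. A common translation of the sites changes only the third term of (7). Hence $\sum_iw_ib_i=0$ at an optimum.

(a) The density $q+\eta(q_S-q)$ lies in $\mathcal M_k$ for small $\eta$ of either sign. Since $q_S/q$ is bounded, we may differentiate its divergence at $\eta=0$. This gives $\int q_S\log(q/\pi_n)=\delta_n(k)$. Now use $q\ge w_Sq_S$.

(b) Let $T=\|(a,x)\|$. By (5), $\mathbb E_{\pi_n}e^{c_0T/2}\le C$. The Gibbs variational inequality gives $\mathrm{KL}(q_S\|\pi_n)\ge\frac{c_0}2\mathbb E_{q_S}T-C$. Applying (a) to $S=\{i:\mathbb E_{q_i}T>r\}$ gives $w_S\le Ce^{-c_0r/2}$ for every $r>0$. Since $\mathbb E_{q_i}T^j\le C_j(\mathbb E_{q_i}T)^j$ for Gaussian $q_i$, all moments are bounded.

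(c) The family $\mathcal M_k$ is closed under $z\mapsto\mathbb E_qz+\alpha(z-\mathbb E_qz)$, and this map adds $s\log\alpha$ to the entropy. Stationarity at $\alpha=1$ gives
$$\operatorname{tr}\operatorname{Cov}_q(z)+n\,\mathbb E_q[(t-\mathbb E_qt)^\top\nabla\ell(t)]=s .$$
The first term is $\operatorname{tr}N_{n,k}+O(n^{-1})$. In the second, substitute
$$\sqrt n\,\nabla\ell(t)=Ja+\frac1{2\sqrt n}\nabla^3\ell(t_0)[\cdot,a,a]+O(\|a\|^3/n).\qquad\square$$

### A.3 The hard-sphere regime

**Lemma A.2.** *As $k\to\infty$,*
$$P_k\sim\frac d{4(d+2)}\Big(\frac k{\Delta_d\sqrt{\det G}}\Big)^{2/d}.$$
*In particular, $P_k\asymp k^{2/d}$ for $k\ge2$.*

*Proof.* Call a set separated if it satisfies the constraint in (3), and put $\beta=2^d\Delta_d\sqrt{\det G}$. A separated set has at most $(\beta+o(1))r^d$ points in the Euclidean ball of radius $r$. To see this, cover the ball by large cubes of fixed size. The contents of any cube, padded by a fixed margin, can be repeated to form a periodic packing, whose density is at most $\Delta_d$ after the linear map $G^{1/2}$.

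The $i$th smallest norm in a separated set is therefore at least $(1-o(1))(i/\beta)^{1/d}$ as $i\to\infty$. Summation gives $P_k\ge(1-o(1))\frac d{d+2}(k/\beta)^{2/d}$. For the reverse bound, take the $k$ points nearest the origin in a periodic packing with density arbitrarily close to $\Delta_d$. $\square$

*Proof of Theorem 3.4.* Put $\Lambda=\log(n/k^{2/d})$, which tends to infinity, and $\mathcal E=\mathcal E(q_{n,k})$. By Lemma A.2, $\varepsilon_n\asymp\Lambda e^{-\Lambda}\to0$. Also $n\varepsilon_n\to\infty$. Fix $\eta\in(0,1/2)$. Constants below may depend on $\eta$.

*Upper bound.* Take a solution $(x_i)$ of (3). Use equal weights, the shape $\xi_n$, and sites $b_i=\sqrt{8(1+\eta)\Lambda}\,x_i$. The first two terms of (7) vanish, and the third is $(1+\eta)\varepsilon_n/2$. Since $\xi_n\to\xi_*$, for large $n$ the bound (8) is at most
$$\frac1k\sum_{i\ne j}e^{-\Lambda\|x_i-x_j\|_G^2}\le Ce^{-\Lambda}=o(\varepsilon_n).$$
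Here we used that a separated set has $O(r^d)$ points in any ball of radius $r\ge1$. As $\eta$ is arbitrary,
$$\mathcal E\le(1+o(1))\varepsilon_n/2. \tag{10}$$

*Lower bound.* Call a component of $q_{n,k}$ regular if
$$kw_i\ge1-\eta,\qquad\|\bar a_i\|\le1,\qquad(1+\eta)^{-1}\le h_j\sigma_{ij}^2\le2\ \text{ for all }j .$$
The first term of (7) equals $k^{-1}\sum_i\{kw_i\log(kw_i)-kw_i+1\}$, and each summand is nonnegative. Hence at most $Ck\mathcal E$ components fail the weight condition. By (6) and the second term of (7), at most $Ck\mathcal E$ of the others fail a shape condition. All but $o(k)$ components are thus regular.

Call two regular components close if $\|b_i-b_j\|_G^2<8(1-2\eta)\Lambda$. For such a pair, on the unit ball centered at $V(b_i+b_j)/2$, both densities are at least
$$C^{-1}\exp\{-(1+\eta)(1-2\eta)\Lambda-C\sqrt\Lambda\}\ge C^{-1}e^{-(1-\eta)\Lambda}$$
for large $n$. Choose a maximal collection $M$ of disjoint close pairs. Every integrand in $\operatorname{ov}(q)$ is nonnegative, and $q\ge2\min(w_iq_i,w_jq_j)$. Therefore
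$$\mathcal E\ge\operatorname{ov}(q)\ge(\log2)\sum_{\{i,j\}\in M}\int\min(w_iq_i,w_jq_j)\ge\frac{|M|}{Ck}e^{-(1-\eta)\Lambda}.$$
With (10), this gives $|M|\le Ck\Lambda e^{-\eta\Lambda}=o(k)$.

Discard the irregular components and those occurring in $M$. There remain $k'=k-o(k)$ components, and by maximality no two are close. Hence
$$\sum_iw_i\|b_i\|^2\ge\frac{1-\eta}k\cdot8(1-2\eta)\Lambda\cdot k'P_{k'} .$$
Along subsequences with $k$ bounded, $k'=k$ eventually. Along subsequences with $k\to\infty$, Lemma A.2 gives $P_{k'}\sim P_k$. Letting $\eta\downarrow0$ and comparing with (7) and (10), we obtain
$$\mathcal E\sim\frac{\varepsilon_n}2,\qquad\frac1n\sum_iw_i\|b_i\|^2\sim\varepsilon_n. \tag{11}$$
For fixed $k$ and each $\eta$, eventually no component is discarded. Together with (11), this proves the assertions about the weights and the limiting configurations.

*Covariances.* Lemma A.1(a), applied to single components, gives $w_ie^{r_i}\le e^{\mathcal E}/k$. Thus $\sum_iw_i(e^{r_i}-1)\le e^{\mathcal E}-1$. By (6), for every fixed $j\ge2$,
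$$\sum_iw_i\|\xi^{(i)}-\xi_n\|^j=O(\varepsilon_n). \tag{12}$$
The within-component part of $N_{n,k}$ is therefore $O(1/n)=o(\varepsilon_n)$. Since $\sum_iw_ib_i=0$, equation (11) gives $\operatorname{tr}N_{n,k}\sim\varepsilon_n$.

Each polynomial moment of $a$ under a component is a polynomial in its shape. By (12) and Cauchy–Schwarz, such moments under $q_{n,k}$ and $q_{n,1}$ differ by $O(\sqrt{\varepsilon_n})$. Since $\xi_n=\xi_*+O(n^{-1/2})$, this gives $R_{n,k}=R+O(\sqrt{\varepsilon_n})$.

Under $q_{n,1}$, the variable $a$ is Gaussian with mean $O(n^{-1/2})$, so the expectation in (9) is $O(n^{-1/2})$. Under $q_{n,k}$ it is consequently $O(\sqrt{\varepsilon_n})$. Equation (9) now gives
$$s-\operatorname{tr}R_{n,k}=\operatorname{tr}N_{n,k}+O(\sqrt{\varepsilon_n/n})\sim\varepsilon_n.\qquad\square$$

### A.4 The problem on an infinite ridge

An *atom* is a diagonal Gaussian density multiplied by a mass $\alpha>0$. A *configuration* is a finite list of atoms. We denote its sum by $f$ and its length by $\#f$. For a positive function $g$, define
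$$\Psi(f|g)=\int f\{1-\log(f/g)\},\qquad\Psi(0|g)=0 .$$
Every $g$ used below has $|\log g|$ of at most quadratic growth, so these integrals are finite. We have $\Psi(\alpha f|\alpha g)=\alpha\Psi(f|g)$. For a probability density $q$,
$$\max_{\alpha>0}\Psi(\alpha q|g)=\exp\Big\{-\int q\log\frac qg\Big\}, \tag{13}$$
and the maximizing $\alpha$ equals the maximum value. If $\chi_j>0$ are functions with $\sum_j\chi_j\le1$, then
$$\sum_j\Psi(f_j|\chi_jg)\le\Psi\Big(\sum_jf_j\Big|g\Big)\le\sum_j\Psi(f_j|g). \tag{14}$$
The left inequality is the log-sum inequality. The right one follows from $\sum_if_i\ge f_j$.

We charge a price $\lambda>0$ per atom and maximize $\Psi(f|g)-\lambda\#f$. Two operations will be used repeatedly.

*Pruning.* By (14), deleting an atom with $\Psi(\alpha q|g)\le\lambda$ does not decrease the objective. For $g=g_\infty$, the remaining atoms satisfy
$$\alpha\{1-\log\alpha-D(\xi)\}>\lambda .$$
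No atom satisfies this if $\lambda\ge1$. For $\lambda$ bounded away from zero, the inequality confines masses and shapes to a compact set.

*Gluing.* For $L\ge1$ let $L'=L+\sqrt L$ and $Q_j=L'j+[0,L)^d$, $j\in\mathbb Z^d$. Suppose finitely many configurations $f_j$ have sites in $Q_j$, with masses and shapes in a fixed compact set. Then
$$\Psi\Big(\sum_jf_j\Big|g\Big)\ge\sum_j\{\Psi(f_j|g)-e_L\#f_j\},\qquad e_L\to0\ \text{ as }L\to\infty, \tag{15}$$
where $e_L$ depends only on $L$ and the compact set.

To prove (15), let $\eta=L^{-1/4}$ and let $\operatorname{dist}_1$ denote $\ell^1$ distance. Summing one coordinate at a time gives
$$\sum_je^{-\eta\operatorname{dist}_1(b,Q_j)}\le S_L:=\Big(1+\frac{2e^{-\eta\sqrt L/2}}{1-e^{-\eta L}}\Big)^d\to1 .$$
Use $\chi_j=e^{-\eta\operatorname{dist}_1(b,Q_j)}/S_L$ in (14). We have $\Psi(f_j|\chi_jg)=\Psi(f_j|g)+\int f_j\log\chi_j$. Each atom contributes at least $-C(\eta+\log S_L)$ to the last integral, which proves (15).

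Let $\Omega_L(\lambda)$ be the supremum of $\Psi(f|g_\infty)-\lambda\#f$ over configurations with sites in $[0,L)^d$, including the empty one.

**Lemma A.3.** *The limit $\omega(\lambda)=\lim_{L\to\infty}\kappa L^{-d}\Omega_L(\lambda)$ exists. The function $\omega$ is convex and nonincreasing, positive on $(0,1)$ and zero on $[1,\infty)$, with $\omega(0+)=1$.*

*Proof.* Let $f$ be pruned and nonempty, and put $q=f/\int f$. For $\eta>0$ let $\psi=\eta\operatorname{dist}_1(b,[0,L)^d)$. By (13) and the Gibbs inequality,
$$\Psi(f|g_\infty)\le e^{\mathbb E_q\psi}\int g_\infty e^{-\psi}\le e^{C\eta}(L+2/\eta)^d/\kappa, \tag{16}$$
uniformly for $\lambda$ bounded away from zero. In particular $\Omega_L\le CL^d$ for $L\ge1$. A pruned configuration with nonnegative objective also has at most $CL^d$ atoms.

Group the atoms according to cubes of side $l$. Translation invariance and (14) give $\Omega_L\le\lceil L/l\rceil^d\Omega_l$. Hence $L^{-d}\Omega_L$ converges to its infimum. Letting $L\to\infty$ and then $\eta\downarrow0$ in (16) shows that $\omega\le1$.

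Each $\Omega_L$ is a supremum of nonincreasing affine functions and vanishes for $\lambda\ge1$. So $\omega$ is convex, nonincreasing and zero on $[1,\infty)$. The atom with mass one and shape $\xi_*$ has $\Psi=1$. For $\lambda<1$, place one such atom in each cube of (15), with $L$ so large that $e_L<1-\lambda$. This shows that $\omega(\lambda)>0$.

It remains to prove that $\omega(0+)\ge1$. Let $\chi(b)$ be the standard Gaussian measure of $b+[0,1)^d$. Its integer translates sum to one, and $r(y)=\chi(b)\varphi_\infty(a)$ is a probability density with finite second moment. The function $\log r$ is continuous and has at most quadratic growth.

Let $Y$ have density $r$, choose finitely valued $Y_i\to Y$ in $L^2$, and let $Z$ be an independent standard Gaussian. For $\sigma>0$, the law of $Y_i+\sigma Z$ is a finite mixture of diagonal Gaussians. Its entropy is the entropy of $\sigma Z$ plus the mutual information between $Y_i$ and $Y_i+\sigma Z$. Mutual information is weakly lower semicontinuous. The lower limit of these entropies is therefore at least the entropy of $Y+\sigma Z$, which is at least that of $Y$. Also $\mathbb E\log r(Y_i+\sigma Z)\to\mathbb E\log r(Y)$ as $i\to\infty$ and then $\sigma\downarrow0$. Thus for every $\epsilon>0$, some finite mixture $q$ has $\mathrm{KL}(q\|r)\le\epsilon$.

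By (13), a multiple $f_0$ of $q$ has $\Psi(f_0|\chi g_\infty)\ge e^{-\epsilon}/\kappa$. Translate $f_0$ and $\chi$ by all integer vectors in a large cube and apply the left side of (14). This gives $\omega(\lambda)\ge e^{-\epsilon}-\kappa\lambda\#f_0$. Let $\lambda\downarrow0$ and then $\epsilon\downarrow0$. $\square$

### A.5 Restoring the prior

To identify the law of $x$, we allow a perturbation of the prior. For a bounded Lipschitz function $u$ on $\mathbb R^d$, put $\rho_u=\rho e^u$ and $g_n^u(y)=g_n(y)e^{u(b/\sqrt n)}$.

**Lemma A.4.** *For every $\lambda>0$,*
$$\frac1{k_n^*}\sup_f\{\Psi(f|g_n^u)-\lambda\#f\}\longrightarrow\Gamma_u(\lambda):=(2\pi)^{-d/2}\int\rho_u(x)\,\omega\Big(\frac\lambda{\rho_u(x)}\Big)\mathrm dx. \tag{17}$$

*Proof.* For a diagonal Gaussian $q$ we have $\mathbb E_q\|a\|\ge C^{-1}(\|\bar a\|+\sum_j\sigma_j)$, because every $u_j$ is nonzero. Hence (5) gives
$$\int q\log\frac q{g_n^u}\ge C^{-1}\Big(\|\bar a\|+\sum_j\sigma_j\Big)-\sum_j\log\sigma_j+\frac{\|\bar b\|^2}{2n}-C .$$
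An atom that survives pruning for $g_n^u$ therefore has mass and shape in a compact set independent of $n$, and has $\|\bar b\|\le C\sqrt n$.

Consider any configuration $f$ whose atoms obey bounds of this kind and whose sites lie in one cube of fixed side $L$. Let $\beta$ be the corner of the cube, and put $\bar\rho=\rho_u(\beta/\sqrt n)$. By (5) and the Lipschitz property of $u$,
$$\big|\Psi(f|g_n^u)-\Psi(f|\bar\rho g_\infty)\big|=\Big|\int f\log\frac{g_n^u}{\bar\rho g_\infty}\Big|\le C_Ln^{-1/2}\#f. \tag{18}$$

*Upper bound.* Prune $f$ and group its atoms according to a tiling by cubes of side $L$. Let $\bar\rho_j$ be the value of $\bar\rho$ for the $j$th cube, and fix $\lambda'\in(0,\lambda)$. For large $n$, (14), (18) and homogeneity give
$$\Psi(f|g_n^u)-\lambda\#f\le\sum_j\bar\rho_j\,\Omega_L(\lambda'/\bar\rho_j).$$
The function $\rho_u\Omega_L(\lambda'/\rho_u)$ is continuous and compactly supported, and the sum samples it on a grid of mesh $L/\sqrt n$. After division by $k_n^*=(2\pi n)^{d/2}/\kappa$, the sum tends to
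$$(2\pi)^{-d/2}\int\rho_u\,\kappa L^{-d}\Omega_L(\lambda'/\rho_u).$$
Let $L\to\infty$, using (16) for domination, and then let $\lambda'\uparrow\lambda$.

*Lower bound.* Use the separated cubes $Q_j$ of (15). For each cube with $\bar\rho_j>\lambda$, choose a pruned configuration for $g_\infty$ at price $\lambda/\bar\rho_j$ whose objective is at least $\max\{0,\Omega_L(\lambda/\bar\rho_j)-1\}$. Translate it into $Q_j$ and multiply it by $\bar\rho_j$. Let $f$ be the sum of these configurations.

The prices are bounded away from zero, so all masses and shapes lie in a compact set independent of $n$ and $L$. For fixed $L$ and large $n$, at most $Cn^{d/2}L^{-d}$ cubes are used, and each holds at most $CL^d$ atoms. Here $C$ does not depend on $L$. By (15) and (18),
$$\liminf_n\frac{\Psi(f|g_n^u)-\lambda\#f}{k_n^*}\ge(2\pi)^{-d/2}\int\rho_u\,\kappa(L')^{-d}\Omega_L(\lambda/\rho_u)-C(e_L+L^{-d}).$$
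Let $L\to\infty$. $\square$

### A.6 The trace law and its corollaries

*Proof of Theorem 3.1.* Write $\Gamma=\Gamma_0$.

*Step 1: construction of $F$.* By Lemma A.3, $\Gamma$ is convex, positive on $(0,1)$ and zero on $[1,\infty)$, with $\Gamma(0+)=1$. The convex function $\omega$ is locally Lipschitz and is differentiable outside a countable set. The level sets of $\rho$ have measure zero. Dominated convergence thus gives, for every $\lambda>0$,
$$\Gamma'(\lambda)=(2\pi)^{-d/2}\int\omega'(\lambda/\rho).$$
A differentiable convex function is $C^1$, and so $\Gamma'(1)=0$.

If $\lambda_1<\lambda_2\le1$, then $\omega'(\lambda_1/\rho)<0=\omega'(\lambda_2/\rho)$ almost everywhere on the annulus $\lambda_1<\rho<\lambda_2$. Hence $\Gamma'$ is strictly increasing on $(0,1]$. Convexity also gives $\omega(\lambda)\le(1-\lambda)_+$, so
$$\frac{1-\Gamma(\lambda)}\lambda\ge(2\pi)^{-d/2}\operatorname{vol}\{\rho>\lambda\}\to\infty\qquad(\lambda\downarrow0).$$
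The equation $-\Gamma'(\lambda_c)=c$ therefore defines a decreasing homeomorphism $c\mapsto\lambda_c$ from $(0,\infty)$ onto $(0,1)$. Define
$$F(c)=\min_{\lambda>0}\{\Gamma(\lambda)+\lambda c\}=\Gamma(\lambda_c)+\lambda_cc. \tag{19}$$
This function is concave with continuous supergradient $\lambda_c$, so $F'(c)=\lambda_c$. Moreover $\Gamma(\lambda_c)\le F(c)\le\min(1,c)$, and
$$1-\theta(c)=\Gamma(\lambda_c)/F(c).$$
These facts give all the stated properties of $F$ and $\theta$. For $\theta(0+)=1$, use $F(c)\sim c$.

*Step 2: the optimal value.* Put $Z_n(j)=e^{-\delta_n(j)}$ and $Z_n(0)=0$. By (13), the left side of (17) for $u=0$ is
$$\max_{j\ge0}\{Z_n(j)-\lambda j/k_n^*\}.$$
If $j_n$ attains this maximum, then $-j_n/k_n^*$ is a subgradient at $\lambda$ of a convex function that converges pointwise to $\Gamma$. Since $\Gamma$ is differentiable, $j_n/k_n^*\to-\Gamma'(\lambda)$.

Taking $\lambda=\lambda_{c'}$, we find for each $c'\in(0,\infty)$ a sequence with $j_n/k_n^*\to c'$ and $Z_n(j_n)\to F(c')$. Now $Z_n$ is nondecreasing and at most one, and $F$ is continuous. It follows that $Z_n(k)\to F(c)$ whenever $k/k_n^*\to c\in(0,\infty]$.

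*Step 3: the null marginal.* Let $0<c<\infty$ and $\lambda=\lambda_c$. For $f=k_n^*Z_n(k)q_{n,k}$ and real $\eta$, equation (13) gives
$$\Psi(f|g_n^{\eta u})/k_n^*=Z_n(k)\{1+\eta\,\mathbb E_{q_{n,k}}u(x)\}.$$
Lemma A.4, Step 2 and (19) then imply
$$F(c)\limsup_n\eta\,\mathbb E_{q_{n,k}}u(x)\le\Gamma_{\eta u}(\lambda)-\Gamma(\lambda).$$
The right side is differentiable at $\eta=0$, by the argument used for $\Gamma'$. Letting $\eta$ tend to zero from both sides gives $\mathbb E_{q_{n,k}}u(x)\to\int u\,\nu_c$, where
$$\nu_c=\frac{\rho\,\omega(\lambda/\rho)-\lambda\,\omega'(\lambda/\rho)}{(2\pi)^{d/2}F(c)}. \tag{20}$$
This is a radial probability density. It is positive almost everywhere on $\{\rho>\lambda\}$ and vanishes on $\{\rho<\lambda\}$. Since $\lambda=F'(c)$, part (ii) follows.

*Step 4: covariances.* The function $W=(2\pi)^{-d/2}\rho\,\omega(\lambda/\rho)$ is Lipschitz and compactly supported, and $\nabla W(x)=-F(c)\,x\,\nu_c(x)$ almost everywhere. Integration by parts gives
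$$\int xx^\top\nu_c(x)\,\mathrm dx=\frac{\int W}{F(c)}I_d=\frac{\Gamma(\lambda)}{F(c)}I_d=\{1-\theta(c)\}I_d .$$
Lemma A.1(b) provides uniform integrability, so $N_{n,k}$ converges to this matrix. It also allows us to apply (9), which gives
$$\operatorname{tr}R_{n,k}\to s-d\{1-\theta(c)\}=m+d\,\theta(c).$$

If $c=\infty$, Step 2 gives $\delta_n(k)\to0$. Pinsker's inequality, (5) and Lemma A.1(b) then give $R_{n,k}\to I_m$ and $N_{n,k}\to I_d$. If $c=0$, the claims follow from Theorem 3.4 when $k\ge2$ and from the one-component result (1) when $k=1$. $\square$

*Proof of Corollary 3.2.* Taylor's theorem gives $\sqrt n\{f(t)-f(t_0)\}=f'(t_0)a+O(a^2/\sqrt n)$. The fourth moment of $a$ is bounded under $\pi_n$ by (5). It is bounded under $q_{n,k}$ by Lemma A.1(b) if $c>0$, and by (12) and $\xi_n\to\xi_*$ if $c=0$. The variance ratio thus has the same limit as $R_{n,k}$, which is given by (2). $\square$

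*Proof of Corollary 3.5.* Let $c_i\downarrow0$. Since $\theta(c_i)<1$, Theorem 3.1 allows us to choose increasing $n_i$ so large that $k_i=\lceil c_ik_{n_i}^*\rceil$ tends to infinity and
$$\operatorname{tr}N_{n_i,k_i}\sim d\{1-\theta(c_i)\}.$$
Theorem 3.4 applies along this sequence, with $\log(n_i/k_i^{2/d})\sim(2/d)\log(1/c_i)$.

Jacobi's complementary minor identity, applied to $\operatorname{diag}(h)$ in the basis $[U,V]$, gives $\det G=\det K\prod_jh_j$. Therefore $k_n^*/\sqrt{\det G}=n^{d/2}/\sqrt{\det R}$. By (4) and Lemma A.2,
$$d\{1-\theta(c_i)\}\sim8\cdot\frac d{4(d+2)}\Big(\frac{c_i}{\Delta_d\sqrt{\det R}}\Big)^{2/d}\cdot\frac2d\log\frac1{c_i}.$$
Dividing by $d$ proves the claim. $\square$

### A.7 The finite-sample bound

*Proof of Proposition 4.1.* We work in the original variable $z$. Let $q_{n,1}$ have mean $\mu^\circ$ and standard deviations $\sigma^\circ_j$. Then $V^\top\mu^\circ=0$. Stationarity gives $(\sigma_j^\circ)^{-2}=1+n\,u_j^\top\mathbb E\nabla^2\ell(t)u_j$, so $\tau\le1$.

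Take a maximal set with pairwise Euclidean distances at least one in the ball of radius $k^{1/d}$ in $\mathbb R^d$. Unit balls around its points cover that ball, so it has at least $k$ points. Choose $k$ of them, $x_1,\dots,x_k$, and mix with equal weights the translates of $q_{n,1}$ by $\sqrt{8\tau\log(k/\tau)}\,Vx_i$. The first two terms of (7) vanish, and the third is at most $4\tau k^{2/d}\log(k/\tau)$. The fourth is at most $\tau$ by (8). Thus $\mathcal E(q_{n,k})\le\epsilon$, which is the first claim.

Up to a constant, the divergence of $N(\mu,\operatorname{diag}(\sigma_j^2))$ from $\pi_n$ is
$$\tfrac12\|\mu\|^2+\tfrac12\|\sigma\|^2-\sum_j\log\sigma_j+n\,\mathbb E\ell(t),$$
and the last term is convex in $(\mu,\sigma)$. Bound that term below by its tangent at the minimizer $(\mu^\circ,\sigma^\circ)$. With $\psi(v)=v-1-\log v$, equation (7) then gives, for the components of $q_{n,k}$,
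$$\sum_iw_i\Big\{\tfrac12\|\mu_i-\mu^\circ\|^2+\tfrac12\|\sigma_i-\sigma^\circ\|^2+\sum_j\psi(\sigma_{ij}/\sigma_j^\circ)\Big\}\le\epsilon. \tag{21}$$

The function $\psi$ is convex and nonnegative, and $\psi(v)\ge(1-v)^2/2$ for $v\le1$. Jensen's inequality yields $\sum_iw_i\sigma_{ij}\ge(1-\sqrt{2\epsilon})_+\sigma_j^\circ$. Hence
$$\operatorname{Cov}_{q_{n,k}}(z)\succeq\sum_iw_i\operatorname{diag}(\sigma_i^2)\succeq(1-\sqrt{2\epsilon})_+^2\operatorname{Cov}_{q_{n,1}}(z),$$
which implies the second claim.

Finally, let $v$ be a unit vector in the range of $V$. Since $v^\top\mu^\circ=0$ and $\sigma_{ij}^2\le2\tau+2\|\sigma_i-\sigma^\circ\|^2$, inequality (21) gives
$$\operatorname{Var}_{q_{n,k}}(v^\top z)\le\sum_iw_i\{\|\mu_i-\mu^\circ\|^2+2\tau+2\|\sigma_i-\sigma^\circ\|^2\}\le2\tau+4\epsilon.\qquad\square$$
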